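\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\br}{\bm{r}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bn}{\bm{m}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\rAA}{\rho^{(\mathrm{AA})}}
\newcommand{\rGA}{\rho^{(\mathrm{GA})}}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\putqed}{\hfill\qedsymbol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{On the Decay Rate of Beliefs under Arithmetic Fusion: A Short Proof}
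\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-3em}

\begin{abstract}
Kayaalp, \.Inan, Telatar and Sayed showed that, when networked agents fuse their beliefs by arithmetic averaging, the belief in a false hypothesis has an almost sure decay rate that is common to all agents and is given by the Lyapunov exponent of a random matrix product. Their proof combines a truth-learning theorem, Kingman's subadditive ergodic theorem and two extremal processes. We give a short, self-contained proof that needs none of these. Supermartingale convergence shows that the belief recursion is linear up to a subexponential factor, and the ordinary strong law of large numbers handles the linear recursion. The proof allows arbitrary dependence across agents and remains valid when the truth is not learned.
\end{abstract}

\section{\textbf{Introduction}}

In distributed hypothesis testing, a group of agents tries to decide which of finitely many hypotheses generates their data. Each agent sees only its own stream of observations. In the social learning approach, it keeps a probability vector over the hypotheses, called its belief. In each round it updates this vector by Bayes' rule and then averages it with the vectors of its neighbors.

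The speed of learning depends on the average that is used. Under geometric averaging (GA), the Bayesian normalizers cancel from the belief ratios, and the rate follows from the law of large numbers. Under arithmetic averaging (AA) they do not cancel, and the recursion is nonlinear and couples all hypotheses. The main theorem of Kayaalp, \.Inan, Telatar and Sayed \cite[Theorem 3]{KITS} states that an exact rate exists nevertheless, and identifies it. The purpose of this paper is to prove that theorem by elementary means.

\subsection{Related Work}

\subsubsection{Social Learning}
Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi \cite{JMST} analyzed the consensus version of AA, and Zhao and Sayed \cite{ZS} introduced the diffusion version studied here. For finite signal spaces, both works first show that the agents' one-step forecasts become correct, and then deduce truth learning under further conditions. In \cite{ZS} these include the existence of a ``prevailing signal'' for each agent; see the restatement in \cite[Theorem 1]{SYS}. The rate of GA is found in \cite{LJS,NOU}. Bounds on the rate of AA-consensus, one of them through the Lyapunov exponent of a linearization, appear in \cite{JMT}. Bounds for more general aggregation rules were obtained recently in \cite{ORC}.

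The only proof of the exact rate of AA-diffusion that we know is the one in \cite{KITS}. It starts from truth learning, quoted from \cite{ZS}. After a random time at which all beliefs are within $\epsilon$ of the truth, it bounds the beliefs from above and from below by two separately constructed processes. It finds their growth rates from Kingman's theorem and finally lets $\epsilon\to0$.

\subsubsection{Products of Random Matrices}
Laws of large numbers for products of positive random matrices are due to Furstenberg and Kesten \cite{FK} and Kingman \cite{Kingman}; see also Hennion \cite{Hennion}. The case needed here is \cite[Corollary 1]{KITS}. We prove it directly, by the standard device of alternating long and short blocks.

\subsection{Novelty and Contributions}

The simplification comes from one observation. To linearize the recursion, one does not need the \emph{beliefs} to converge. It is enough that the \emph{normalizers} converge, and this is much easier to prove.

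\begin{itemize}
\item Lemma~\ref{lem:norm} shows that the normalizers tend to one. It is a form of the correct forecasting property of \cite{JMST,ZS}, for general signal spaces. Its proof combines the Perron-weighted log-belief of \cite{JMST} with the likelihood-ratio martingale from the classical theory of merging of opinions \cite{BD,KL}.
\item Lemma~\ref{lem:prod} obtains the Lyapunov exponent from the strong law for i.i.d.\ real random variables. No subadditivity or ergodic theory is involved.
\item Theorem~\ref{thm:main}, which is \cite[Theorem 3]{KITS}, then follows from a single two-sided inequality that holds from time zero. Identifiability is not needed.
\item Section~\ref{sec:bounds} is a supplement and plays no part in this proof. It recovers truth learning for independent agents as a consequence, and shows that the strict advantage of GA in \cite[Theorem 4]{KITS} needs no condition on the Dobrushin coefficient. It also gives an example that satisfies the assumptions of \cite{KITS} and in which the truth is not learned. A proof that starts from truth learning therefore cannot cover every case of the theorem.
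\end{itemize}

\noindent\textbf{Notation:} Boldface letters denote random quantities, and statements about them hold almost surely (a.s.). Inequalities between vectors or matrices are entrywise. We write $\one$ for the all-ones vector in $\mathbb{R}^K$, $J\triangleq\one\one^{\T}$ for the all-ones matrix, and $D(\cdot\|\cdot)$ for the KL divergence.

\section{\textbf{Background and Problem Formulation}}\label{sec:background}

\subsection{Inference Problem}

We use the model of \cite{KITS}. There are $K$ agents and a finite set $\Theta$ of hypotheses, of which $\theta^\circ$ is true. At time $i\ge1$, agent $k$ observes $\bxi_{k,i}$. Under hypothesis $\theta$ this observation would have density (or mass function) $L_k(\cdot|\theta)$, so its actual density is $L_k(\cdot|\theta^\circ)$. The vectors $(\bxi_{1,i},\dots,\bxi_{K,i})$ are i.i.d.\ over time, and their components may be arbitrarily dependent. We write $\mathcal{F}_i$ for the $\sigma$-field generated by all observations up to time $i$.

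\begin{assumption}[Finite KL divergences]\label{as:kl}
$D(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))<\infty$ for all $k$ and $\theta$.\putqed
\end{assumption}

This assumption is in force throughout. It implies that the likelihood ratios
\begin{equation}
\br_{k,i}(\theta)\triangleq\frac{L_k(\bxi_{k,i}|\theta)}{L_k(\bxi_{k,i}|\theta^\circ)}
\end{equation}
satisfy
\begin{equation}\label{eq:r}
0<\br_{k,i}(\theta)<\infty,\qquad \E[\br_{k,i}(\theta)]\le1,\qquad \E|\log\br_{k,i}(\theta)|<\infty .
\end{equation}
Indeed, the mean is the mass that $L_k(\cdot|\theta)$ gives to the set where $L_k(\cdot|\theta^\circ)>0$. The logarithm is at most $\br_{k,i}(\theta)$, and its mean is minus the KL divergence.

The second assumption of \cite{KITS} will be used only in Section~\ref{sec:bounds}.

\begin{assumption}[Global identifiability]\label{as:id}
$\max_k D(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))>0$ for every $\theta\ne\theta^\circ$.\putqed
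\end{assumption}

\subsection{Agent Topology}

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$. The matrix $A=[a_{\ell k}]$ is primitive and its columns sum to one. By the Perron--Frobenius theorem, there is a probability vector $\pi$ with positive entries such that $A\pi=\pi$ and $A^n\to\pi\one^{\T}$.

Fix $d\ge1$ such that all entries of $A^d$ are positive, and let $\alpha$ be the smallest of them. For $n\ge d$, each entry of $A^n=A^dA^{n-d}$ is a convex combination of entries of $A^d$. Hence
\begin{equation}\label{eq:prim}
\alpha J\le (A^{\T})^n\le J,\qquad n\ge d.
\end{equation}

\subsection{Diffusion Social Learning based on AA}

The initial beliefs $\mu_{k,0}$ are probability vectors on $\Theta$. As in \cite{KITS}, no hypothesis is discarded at the outset: each $\theta\in\Theta$ has $\mu_{k,0}(\theta)>0$ for at least one $k$. The AA-diffusion rule is
\begin{equation}\label{eq:rule}
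\bpsi_{k,i}(\theta)=\frac{L_k(\bxi_{k,i}|\theta)\,\bmu_{k,i-1}(\theta)}{\sum_{\theta'}L_k(\bxi_{k,i}|\theta')\,\bmu_{k,i-1}(\theta')},
\qquad
\bmu_{k,i}(\theta)=\sum_\ell a_{\ell k}\,\bpsi_{\ell,i}(\theta).
\end{equation}
Dividing the numerator and the denominator by $L_k(\bxi_{k,i}|\theta^\circ)$ turns it into
\begin{equation}\label{eq:rec}
\bmu_{k,i}(\theta)=\sum_\ell a_{\ell k}\,\frac{\br_{\ell,i}(\theta)}{\bn_{\ell,i}}\,\bmu_{\ell,i-1}(\theta),
\qquad
\bn_{k,i}\triangleq\sum_{\theta'}\bmu_{k,i-1}(\theta')\,\br_{k,i}(\theta').
\end{equation}
We call the $\bn_{k,i}$ the \emph{normalizers}. They are positive and finite by \eqref{eq:r}. Together with \eqref{eq:prim}, this shows that $\bmu_{k,i}(\theta)>0$ for all $k$, all $\theta$ and all $i\ge d$.

\section{\textbf{Existence of the Asymptotic Decay Rate}}\label{sec:main}

The proof uses three textbook facts from probability \cite{Williams}. A non-negative supermartingale converges a.s.\ to a finite limit. The averages of an integrable i.i.d.\ sequence converge a.s.\ to the mean (the strong law) and are uniformly integrable. An a.s.\ convergent, uniformly integrable sequence converges in $L^1$.

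\subsection{Asymptotic Behavior of the Normalizers}

The normalizers are the only source of nonlinearity in \eqref{eq:rec}, so we begin with them.

\begin{lemma}[Limit of the normalizers]\label{lem:norm}
For every agent $k$, $\bn_{k,i}\to1$ a.s.\ as $i\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:r} and independence over time, $\E[\bn_{k,i}|\mathcal{F}_{i-1}]\le1$. Thus $\bM_{k,i}\triangleq\bn_{k,1}\cdots\bn_{k,i}$ is a non-negative supermartingale, and it has a finite limit. Since $\bn_{k,i}=\bM_{k,i}/\bM_{k,i-1}$, it suffices to show that this limit is not zero.

Take $\theta=\theta^\circ$ in \eqref{eq:rec}, so that the likelihood ratios equal one. Concavity of the logarithm and $A\pi=\pi$ give, for $i>d$,
\begin{equation}
\sum_k\pi_k\log\bmu_{k,i}(\theta^\circ)
\ge\sum_{k,\ell}\pi_k a_{\ell k}\log\frac{\bmu_{\ell,i-1}(\theta^\circ)}{\bn_{\ell,i}}
=\sum_{\ell}\pi_\ell\log\frac{\bmu_{\ell,i-1}(\theta^\circ)}{\bn_{\ell,i}}.
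\end{equation}
This says that the positive quantity $\prod_k\big(\bmu_{k,i}(\theta^\circ)\bM_{k,i}\big)^{\pi_k}$ is non-decreasing for $i\ge d$. Beliefs are at most one, so $\prod_k\bM_{k,i}^{\pi_k}$ stays bounded away from zero. As every factor has a finite limit, none of the limits is zero.
\end{proof}

\subsection{Asymptotic Behavior of the Matrix Products}

Fix $\theta\ne\theta^\circ$ and drop it from the notation. Let $\bR_i\triangleq\operatorname{diag}(\br_{1,i},\dots,\br_{K,i})$, and set
\begin{equation}
\bY_i\triangleq(A^{\T}\bR_1)\cdots(A^{\T}\bR_i),\qquad
\widehat{\bY}_i\triangleq(A^{\T}\bR_i)\cdots(A^{\T}\bR_1).
\end{equation}
The first product defines the exponent $\gamma$ in \cite{KITS}. The second arises when \eqref{eq:rec} is iterated. The idea of the next proof is that any $d$ consecutive factors are comparable to the rank-one matrix $J$, and that inserting copies of $J$ turns a matrix product into a product of scalars.

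\begin{lemma}[Limit of the matrix products]\label{lem:prod}
There is a finite constant $\gamma=\gamma(\theta)$ such that, for all $\ell$ and $k$, both $\frac1i\log[\bY_i]_{\ell k}$ and $\frac1i\log[\widehat{\bY}_i]_{\ell k}$ converge to $\gamma$ a.s.\ and in $L^1$.
\end{lemma}

\begin{proof}
The variables $\bw_j\triangleq\log(1/\alpha)+\max_k|\log\br_{k,j}|$ are non-negative, i.i.d.\ and integrable. For an interval $\mathcal{I}$ of at least $d$ time indices, let $\bP(\mathcal{I})$ be the product of the $A^{\T}\bR_j$ over $j\in\mathcal{I}$ in increasing order, and let $\bw(\mathcal{I})\triangleq\sum_{j\in\mathcal{I}}\bw_j$. Bounding each $\bR_j$ by multiples of the identity and using \eqref{eq:prim}, we get
\begin{equation}\label{eq:compare}
e^{-\bw(\mathcal{I})}J\le\bP(\mathcal{I})\le e^{\bw(\mathcal{I})}J.
\end{equation}

Fix $n\ge2d$. For $i\ge d$, put $q=\lfloor(i-d)/n\rfloor$ and cut $\{1,\dots,i\}$ into consecutive intervals
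\[
\mathcal{G}_1,\ \mathcal{B}_1,\ \dots,\ \mathcal{G}_q,\ \mathcal{B}_q,\ \mathcal{T}.
\]
Each gap $\mathcal{G}_p$ has length $d$, each block $\mathcal{B}_p$ has length $n-d$, and the tail $\mathcal{T}=\{qn+1,\dots,i\}$ has length at least $d$. The scalars $\bS_p\triangleq\one^{\T}\bP(\mathcal{B}_p)\one$ are i.i.d., and $\log\bS_p$ is integrable by \eqref{eq:compare}. Now apply \eqref{eq:compare} to the gaps and to the tail. Since $J\bP(\mathcal{B}_1)J\cdots J\bP(\mathcal{B}_q)J=\bS_1\cdots\bS_q\,J$, we obtain
\begin{equation}\label{eq:blocks}
\bigg|\log[\bY_i]_{\ell k}-\sum_{p=1}^q\log\bS_p\bigg|\le\sum_{p=1}^q\bw(\mathcal{G}_p)+\bw(\mathcal{T}).
\end{equation}
Divide by $i$ and apply the strong law. We have $q/i\to1/n$, and hence $\bw(\mathcal{T})=\sum_{j\le i}\bw_j-\sum_{j\le qn}\bw_j=o(i)$. Therefore, a.s., the lower and upper limits of $\frac1i\log[\bY_i]_{\ell k}$ both lie in the interval
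\begin{equation}\label{eq:interval}
\bigg[\frac{\E[\log\bS_1]-d\,\E[\bw_1]}{n},\ \frac{\E[\log\bS_1]+d\,\E[\bw_1]}{n}\bigg].
\end{equation}
This holds for every $n\ge2d$. The intervals \eqref{eq:interval} are deterministic, they do not depend on $\ell$ or $k$, and their lengths tend to zero. They thus have exactly one common point $\gamma$, and $\frac1i\log[\bY_i]_{\ell k}\to\gamma$ a.s. Convergence in $L^1$ follows by uniform integrability, because $|\log[\bY_i]_{\ell k}|\le\sum_{j\le i}\bw_j$ by \eqref{eq:compare}.

The same argument, with all products reversed, applies to $\widehat{\bY}_i$. Reversing i.i.d.\ factors does not change the law of $\bS_1$, so the intervals \eqref{eq:interval} and the limit are the same.
\end{proof}

\subsection{Asymptotic Decay Rate of AA-Diffusion}

\begin{theorem}[Asymptotic decay rate of AA-diffusion]\label{thm:main}
Under Assumption~\ref{as:kl}, for every agent $k$ and every $\theta\ne\theta^\circ$,
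\begin{equation}
\rAA(\theta)\triangleq-\lim_{i\to\infty}\frac1i\log\bmu_{k,i}(\theta)=-\gamma(\theta)\qquad\text{a.s.}
\end{equation}
In particular, the limit exists, is finite and deterministic, and is the same for all agents.
\end{theorem}

\begin{proof}
Let $\bmu_i\triangleq[\bmu_{1,i}(\theta),\dots,\bmu_{K,i}(\theta)]^{\T}$ and $\bm{\delta}_i\triangleq\max_k|\log\bn_{k,i}|$. By \eqref{eq:rec},
\begin{equation}
e^{-\bm{\delta}_i}A^{\T}\bR_i\,\bmu_{i-1}\le\bmu_i\le e^{\bm{\delta}_i}A^{\T}\bR_i\,\bmu_{i-1},\qquad i\ge1.
\end{equation}
The matrices are non-negative, so we may iterate. For $i\ge d$ this gives
\begin{equation}\label{eq:sandwich}
\big|\log\bmu_{k,i}(\theta)-\log[\widehat{\bY}_i\,\mu_0]_k\big|\le\bm{\delta}_1+\dots+\bm{\delta}_i .
\end{equation}
The right-hand side is $o(i)$, because $\bm{\delta}_i\to0$ by Lemma~\ref{lem:norm}. Every entry of $\widehat{\bY}_i$ is $e^{i\gamma+o(i)}$ by Lemma~\ref{lem:prod}. So is $[\widehat{\bY}_i\,\mu_0]_k$, since $\mu_0$ is non-negative and non-zero.
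\end{proof}

\section{\textbf{Bounds on the Asymptotic Decay Rate}}\label{sec:bounds}

The proof of the main theorem is complete. In this section we compare the rate with that of GA and with zero. We keep $\theta\neq\theta^\circ$ fixed and write $\br_k\triangleq\br_{k,1}(\theta)$.

\subsection{Comparison with GA-Diffusion}

GA-diffusion replaces the second step of \eqref{eq:rule} by $\bmu_{k,i}(\theta)\propto\prod_\ell\bpsi_{\ell,i}(\theta)^{a_{\ell k}}$. For positive initial beliefs, its decay rate is \cite{LJS,NOU}
\begin{equation}
\rGA=\sum_k\pi_kD(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))=-\sum_k\pi_k\E[\log\br_k].
\end{equation}

\begin{proposition}[Gap between the rates]\label{prop:gap}
We have $\rAA\le\rGA$. If $\E[\br_k]=1$ for all $k$, then equality holds if, and only if, $\br_1=\dots=\br_K$ a.s.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\noindent\textbf{Remark:} The inequality is \cite[Proposition 1]{KITS}. The equality case is given in \cite[Theorem 4]{KITS} for matrices $A$ whose Dobrushin coefficient is below one. That proof also uses $\E[\br_k]=1$, which holds when $L_k(\cdot|\theta)$ and $L_k(\cdot|\theta^\circ)$ vanish on the same set.\putqed

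\subsection{Positivity of the Rate}

Let $\bar{\br}\triangleq\sum_k\pi_k\br_k$ and $c_n\triangleq\max_{\ell,k}[A^n]_{\ell k}/\pi_\ell$. Note that $c_n\to1$.

\begin{proposition}[Exponentially fast learning]\label{prop:pos}
For every $n\ge1$,
\begin{equation}\label{eq:pos}
\rAA\ge\frac{-\E[\log\bar{\br}]-\log c_n}{n}.
\end{equation}
Consequently, $\rAA>0$ whenever $\mathbb{P}(\bar{\br}\ne1)>0$. In particular, if Assumption~\ref{as:id} holds and the observations are independent across agents, then $\bmu_{k,i}(\theta^\circ)\to1$ exponentially fast a.s.\ for every $k$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pos}.
\end{proof}

\subsection{A Special Case without Truth Learning}

For dependent agents, Assumptions~\ref{as:kl} and~\ref{as:id} alone do not imply learning. Take $K=2$, $a_{\ell k}=1/2$, $\Theta=\{-1,0,1\}$, $\theta^\circ=0$ and
\begin{equation}
L_k(\xi|\theta)=\frac{2+\theta\xi}{4},\qquad \xi\in\{-1,1\}.
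\end{equation}
Both assumptions hold. Let the $\bxi_{1,i}$ be independent fair signs, let $\bxi_{2,i}=-\bxi_{1,i}$, and start from uniform beliefs. Here $\br_{k,i}(\theta)=1+\theta\bxi_{k,i}/2$, which averages to one both over $\theta$ and over $k$. Induction in \eqref{eq:rec} gives $\bn_{k,i}=1$ and $\bmu_{k,i}(\theta)=1/3$ for all $k$, $i$ and $\theta$.

Thus the truth-learning statement, in the form quoted in \cite[Theorem 1]{KITS}, needs an additional hypothesis. There is no conflict with \cite{ZS}, since the example has no prevailing signal, that is, no signal at which $\theta^\circ$ maximizes the likelihood. Theorem~\ref{thm:main} still applies: here $\bY_i=A^{\T}\bR_i$, and $\rAA=-\gamma=0$.

\section{\textbf{Discussion}}

The decay rate theorem of \cite{KITS} rests on two separate facts. The normalizers tend to one because the true hypothesis is among those considered. The linear recursion has a growth rate because the network is primitive. Neither fact depends on whether the truth is learned, and both have short direct proofs.

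We have not addressed the computation of $\gamma$. For rank-one $A$ a closed form is given in \cite[Proposition 2]{KITS}. For general $A$, the interval \eqref{eq:interval} locates $\gamma$ to within $O(1/n)$ in terms of the expected log-sum of the entries of a product of $n-d$ factors.

\appendix

\subsection{A Random Walk Representation}

Both propositions follow from Jensen's inequality, used in ways that are familiar from the study of directed polymers \cite{Comets}. Let $\bs_0,\bs_1,\dots$ be a Markov chain on the agents, independent of the observations, with transition matrix $A^{\T}$ and initial law $\pi$. It is stationary. We write $\E_s$ for the average over the chain alone and $\E$ for the average over everything. Expanding the matrix product gives
\begin{equation}
\bZ_i\triangleq\pi^{\T}\bY_i\one=\E_s\bigg[\prod_{j=1}^i\br_{\bs_j,j}\bigg].
\end{equation}
The number $\bZ_i/K$ lies between the smallest and the largest entry of $\bY_i$. The $L^1$ convergence in Lemma~\ref{lem:prod} therefore yields
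\begin{equation}\label{eq:Z}
\frac1i\,\E[\log\bZ_i]\to\gamma .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Let $n=2d$ and
\[
\bU_p\triangleq\E_s\bigg[\prod_{j=(p-1)n+1}^{pn}\br_{\bs_j,j}\ \bigg|\ \bs_{(p-1)n},\,\bs_{pn}\bigg].
\]
The $\bU_p$ are identically distributed. Given $\bs_0,\bs_n,\dots,\bs_{qn}$, the pieces of the chain between these times are independent, so $\bZ_{qn}=\E_s[\bU_1\cdots\bU_q]$. Jensen's inequality gives $\E[\log\bZ_{qn}]\ge q\,\E[\log\bU_1]$. By \eqref{eq:Z} and a second use of Jensen's inequality,
\begin{equation}\label{eq:jensen}
n\gamma\ge\E[\log\bU_1]\ge\sum_{j=1}^n\E[\log\br_{\bs_j,j}]=-n\rGA .
\end{equation}
Hence $\rAA\le\rGA$.

Suppose that $\rAA=\rGA$, so that the second inequality in \eqref{eq:jensen} is an equality. By strict concavity of the logarithm, any two paths $(k_j)_{j=0}^n$ and $(\ell_j)_{j=0}^n$ that have positive probability and the same endpoints satisfy
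\[
\sum_{j=1}^n\log\frac{\br_{k_j,j}}{\br_{\ell_j,j}}=0\qquad\text{a.s.}
\]
The summands are independent, so each of them is a.s.\ constant. Since $A^d$ has positive entries, for any agents $k$ and $\ell$ there are two such paths from agent $1$ to agent $1$ with $k_d=k$ and $\ell_d=\ell$. Thus $\br_k/\br_\ell$ is a.s.\ constant, and the constant is one because $\E[\br_k]=\E[\br_\ell]=1$.

Conversely, if $\br_1=\dots=\br_K$ a.s., then $\bY_i=\br_{1,1}\cdots\br_{1,i}\,(A^{\T})^i$. By \eqref{eq:prim} and the strong law, $\gamma=\E[\log\br_1]=-\rGA$.\putqed

\subsection{Proof of Proposition~\ref{prop:pos}}\label{app:pos}

We have $\E[\bR_j]\le I$ and $(A^{\T})^n\le c_n\one\pi^{\T}$. Averaging out all but every $n$th matrix $\bR_j$ therefore gives
\[
\E[\bZ_{qn}\,|\,\bR_n,\bR_{2n},\dots,\bR_{qn}]
\le\pi^{\T}(A^{\T})^n\bR_n\cdots(A^{\T})^n\bR_{qn}\one
\le c_n^{\,q}\prod_{p=1}^q\pi^{\T}\bR_{pn}\one .
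\]
Each factor $\pi^{\T}\bR_{pn}\one$ has the law of $\bar{\br}$. The conditional Jensen inequality yields
\[
\E[\log\bZ_{qn}]\le q\big(\log c_n+\E[\log\bar{\br}]\big),
\]
and \eqref{eq:pos} follows from \eqref{eq:Z}.

If $\mathbb{P}(\bar{\br}\ne1)>0$, then $\E[\log\bar{\br}]<\E[\bar{\br}]-1\le0$. The right-hand side of \eqref{eq:pos} is then positive for large $n$.

Finally, suppose that the $\br_k$ are independent and that $\bar{\br}=1$ a.s. Then each $\br_k$ is a.s.\ constant. These constants are at most one by \eqref{eq:r} and their $\pi$-average is one, so they all equal one. This contradicts Assumption~\ref{as:id}. Hence $\rAA(\theta)>0$ for every $\theta\ne\theta^\circ$, and the last claim follows from Theorem~\ref{thm:main} because $\Theta$ is finite.\putqed

\end{document}
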